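\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{{\cal H}}
\newcommand{\Hopt}{{\cal H}_{\rm opt}}

\begin{document}
\title{On the exact order of the approximation ratio of Lin-$k$-Opts with and
without reversal for a traveling salesman in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Lin-$k$-Opt can reconnect the tour of a traveling salesman in many ways. For
$N$ nodes in the Euclidean plane, we determine the worst-case ratio between a
local and the global optimum for every fixed selection of these variants, applied
to pairwise non-adjacent edges. It is $\Theta(\log N/\log\log N)$ if some selected
variant reverses a partial sequence, and $\Theta(N/\log N)$ otherwise. If all
reversal-free moves with at most $k$ cuts are allowed, it is
$\Theta(N/(k\log(N/k)))$, uniformly for $3\le k\le N/2$. For fixed $k$, these moves
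also have polynomially bad local optima for random nodes in a sufficiently thin
annulus.
\end{abstract}
\maketitle

\section{Introduction: Local Search for the Traveling Salesman Problem}
An instance of the traveling salesman problem (TSP) consists in this paper of $N$
distinct nodes in the plane, with Euclidean distances. A tour lists the nodes as
$\sigma(1),\dots,\sigma(N)$ and has the length
\begin{equation}
\HH(\sigma)=\sum_{i=1}^{N}|\sigma(i+1)-\sigma(i)|,\qquad \sigma(N+1)=\sigma(1).
\end{equation}
We write $\Hopt$ for the minimum. Local Search applies moves from a prescribed set
until none of them shortens the tour. The \emph{approximation ratio} of the set is
the supremum of $\HH(\sigma)/\Hopt$ over all local optima $\sigma$ of all instances
with at most $N$ nodes. No edge is longer than $\Hopt/2$, so the ratio is at most
$N/2$ even if no move is used at all.

Which moves should one implement? Stadler and Schnabl \cite{Stadler} related the
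quality of a move to the number of edges it cuts and to the size of its
neighborhood. Stattenberger, Dankesreiter, Baumgartner, and Schneider \cite{SDBS}
counted the possibilities for cutting and reconnecting a tour and then tested
individual ways of reconnecting it. They found clear differences between variants
with the same number of cuts and the same neighborhood size. Their tables also
contain a variant with three cuts and a variant with four cuts which, on the largest
instance on which each was run, do worse than the move with two cuts.

We answer the question for the approximation ratio. For moves of fixed size which
cut pairwise non-adjacent edges, its order depends only on whether a part of the
tour can be turned around.

\section{Moves with and without Reversal}
\subsection{The variants of a Lin-$k$-Opt}
We regard the edges of a tour as arcs $(a,b)$, where $b$ is the successor of $a$.
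A Lin-$k$-Opt \cite{Lin} cuts $k$ arcs $(a_1,b_1),\dots,(a_k,b_k)$, numbered in
the order in which they occur in $\sigma$. A \emph{variant} is a pairing of the
$2k$ symbols $a_i,b_i$ which contains no pair $a_ib_i$ and joins the $k$ partial
sequences to one tour. It may be applied to any $k$ pairwise non-adjacent arcs,
i.e., whenever each partial sequence has at least two nodes. For $k=2,3,4,5,6$
there are $1,4,25,208,2121$ variants \cite{SDBS}.

A variant is \emph{reversal-free} if every new edge has the form $a_ib_j$, so that
all partial sequences keep their direction. Otherwise it is \emph{reversing}, and
then it contains an edge $a_ia_j$. The Lin-2-Opt is reversing. For $k=3$ and $k=4$
there is exactly one reversal-free variant each: the exchange of two neighboring
partial sequences and the two-bridge move, called L3O1 and L4O1 in \cite{SDBS}.
These are the two variants mentioned in the introduction.

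\subsection{Directed moves}
More generally, a \emph{directed $k$-move} is any change from one tour to another
in which at most $k$ nodes get a new successor. Adjacent cuts are allowed here. A
tour is \emph{$k$-stable} if no directed $k$-move shortens it.

Every reversal-free Lin-$k$-Opt is a directed $k$-move. The Node Insertion Move,
the Exchange of two nodes, and the Or-Opt \cite{Or}, which reinserts up to three
consecutive nodes in either direction, are directed moves with $k=3$, $4$, and $5$.
A move which cuts $k$ edges and reverses sequences with at most $r$ nodes in total
is a directed $(k+r)$-move. Directed moves are the usual choice for asymmetric
instances \cite{KP}. For symmetric instances they save the work of turning long
sequences around.

The new successors in a directed $k$-move are a permutation of the old ones. Hence
the move splits into \emph{cycles}. A cycle replaces arcs $(a_i,b_i)$ by arcs
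$(a_i,b_{i+1})$, where the indices are now taken modulo some $r$ with $2\le r\le k$
and need not follow the order of the tour. The $2r$ edges of a cycle form a closed
polygon.

\subsection{Known and new bounds}
Chandra, Karloff, and Tovey \cite{CKT} proved that the ratio of the Lin-2-Opt in
the plane is $O(\log N)$ and $\Omega(\log N/\log\log N)$. Brodowsky, Hougardy, and
Zhong \cite{BH,BHZ} closed the gap: for every fixed $k\ge2$, the set of all moves
with at most $k$ cuts has the ratio $\Theta(\log N/\log\log N)$. Their upper bound
uses the Lin-2-Opt and so does not apply to other variants on their own.
Individual variants have been studied with regard to the time needed to find an
improving move \cite{BBJW,BIJK}. Linear lower bounds are known for several
heuristics with asymmetric distances \cite{FGM}. In the plane, the closest result
known to us is due to Manthey and van Rhijn \cite{MR}: if the Lin-2-Opt may only
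remove crossings, the ratio is $\Omega(N)$, and it is $\Omega(\sqrt N)$ for random
nodes. We prove the following three theorems.

\begin{theorem}\label{thm:variants}
Fix a non-empty finite set of variants, possibly with different numbers of cuts.
Its approximation ratio in the Euclidean plane is $\Theta(N/\log N)$ if all of its
variants are reversal-free, and $\Theta(\log N/\log\log N)$ otherwise.
\end{theorem}

The lower bound in the second case is that of \cite{BHZ}. The other three bounds
are proved below. Next we let the number of cuts grow with $N$.

\begin{theorem}\label{thm:directed}
For $3\le k\le N/2$, the approximation ratio of the set of all directed $k$-moves
in the Euclidean plane is
\[
\Theta\left(\frac{N}{k\log(N/k)}\right),
\]
with constants independent of $k$ and $N$.
\end{theorem}

Thus directed $k$-moves reach the guarantee $O(\log N/\log\log N)$ of the
Lin-2-Opt if and only if $k=\Omega(N/\log N)$. Bad local optima also occur when the
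nodes are placed at random.

\begin{theorem}\label{thm:random}
For every fixed $k\ge3$ there is a $c>0$ with the following property. Let
$1/N\le w\le1$, and choose $N$ nodes independently and uniformly in the annulus
$1\le|z|\le1+w$. With probability tending to one as $N\to\infty$, there is a
$k$-stable tour of length at least $c\,w^{-1/4}\,\Hopt$. For $w=1/N$, this is
$c\,N^{1/4}\,\Hopt$.
\end{theorem}

Our bad tours run many times around a ring in the same direction. A reversing
variant shortens such a tour by joining parallel edges to U-turns. A directed move
among short arcs cannot change the number of laps. It could still shorten a lap by
cutting a corner, and the work lies in preventing this.

In Sec.~\ref{sec:lower} we construct long stable tours. In Sec.~\ref{sec:upper} we
show that the logarithm in this construction is unavoidable. Reversing variants are
treated in Sec.~\ref{sec:rev} and random instances in Sec.~\ref{sec:random}.

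\section{Long Tours which Cannot be Improved without Reversal}\label{sec:lower}
\subsection{The instance}
The nodes will lie on $m$ nested squares, with a spacing which decreases
geometrically towards the corners. Let $k\ge3$, $m\ge2$, and $K=50k$. Put
\begin{equation}
g(t)=\max\{1,\lfloor t/K\rfloor\},\qquad t_0=0,\qquad t_{i+1}=t_i+g(t_i).
\end{equation}
Let $n$ be the first index with $g(t_n)\ge4m^2$, and let $R=t_n+g(t_n)$. We have
$t_K=K$ and $t_{i+1}\ge(1+1/(2K))t_i$ for $i\ge K$. Hence $K\le n=O(k\log m)$, and
$R\ge4m^2K$.

A \emph{station} is a point on the boundary of $[-R,R]^2$ whose distance from the
nearest corner is one of $t_0,\dots,t_n$. There are $S=8n+4$ stations, which we
number anticlockwise modulo $S$. None lies on a coordinate axis. For every station
$(x,y)$ and every \emph{lane} $j=0,\dots,m-1$, we place a node at
\[
(x+2j\,{\rm sgn}\,x,\;y+2j\,{\rm sgn}\,y).
\]
These $mS$ nodes have integer coordinates. For a node $z=(x,y)$, the number
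$t(z)=\big||x|-|y|\big|$ is the value $t_i$ of its station, and $t(z)/\sqrt2$ is
its distance from the two diagonals. Going once around lane $0$ and making an
excursion at every station gives
\begin{equation}\label{eq:opt}
\Hopt\le8R+6mS=O(R).
\end{equation}

The diagonals divide the plane into four quadrants, one for each side of the
square. For an arc inside a quadrant, its \emph{advance} is its signed projection
onto the anticlockwise direction of that side, and its \emph{slack} is its length
minus its advance. An arc is \emph{regular} if it leads from a station to the next
station, and a tour is regular if all its arcs are.

In a regular tour, the arcs between two successive stations form a bijection, and
the sum of their advances does not depend on the bijection. Every regular tour
therefore has the length
\begin{equation}\label{eq:regular}
\sum_{j=0}^{m-1}8(R+2j)+\mbox{total slack}\;\ge\;8Rm.
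\end{equation}
One regular tour is obtained by staying in lane everywhere, except between the two
middle stations of one side, where lane $j$ is continued by lane $j+1$ modulo $m$.
Each arc there has an advance of at least $8m^2$, so the total slack is at most
$(4(m-1)+4(m-1)^2)/(16m^2)<1/4$.

\subsection{Stability}
\begin{lemma}\label{lem:stable}
Every shortest regular tour $\sigma$ is $k$-stable.
\end{lemma}

\begin{proof}
The total slack of $\sigma$ is less than $1/4$. Consider the arc of $\sigma$ which
starts at a node $z$, and write $g=g(t(z))$. Let $u$ be its length, $x$ its
advance, and $y\in\{0,2,4,\dots\}$ its displacement across the lanes. The regular
arc from $z$ which stays in lane has length at most $3g$, so $x\le3g+y$. Moreover
$y^2=(u-x)(u+x)\le u/2$, whence $y\le u/4+1/2$. Together with $u\le x+1/4$, this
gives
\begin{equation}\label{eq:arc}
u\le4g+1\le5g(t(z)).
\end{equation}
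If $t(z)<2K$, then $g=1$ and $y^2\le5/2$. In this case $y=0$ and $u=1$.

Now take a cycle of a directed $k$-move, which replaces $(a_i,b_i)$ by
$(a_i,b_{i+1})$ for $i$ modulo $r$. Let $\Delta$ be its change of length and $s$
the total slack of its removed arcs. We claim that
\begin{equation}\label{eq:claim}
\Delta\ge-s,\qquad\mbox{and}\qquad
\Delta\ge\sqrt2-1-s\quad\mbox{if some new arc is not regular.}
\end{equation}
Let $t=\max_it(a_i)$.

Suppose first that $t<2K$. All removed arcs have length $1$, and each new arc has
length $1$ or at least $\sqrt2$. A new arc of length $1$ stays in lane and differs
from the removed arc with the same tail, so it goes back by one station. If all new
arcs were of this kind, $b_{i+1}$ would be two stations behind $b_i$ for every $i$.
Then $S$ would divide $2r$, which is impossible as $2r\le2k<S$. Hence
$\Delta\ge\sqrt2-1$.

Suppose now that $t\ge2K$. We may assume $\Delta<1$. By Eq.~(\ref{eq:arc}), the
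removed arcs have a total length of at most $5kt/K=t/10$. The polygon of the cycle
thus has length at most $t/5+1<t/\sqrt2$, and it lies in the interior of one
quadrant. The advances of the new and the removed arcs have the same sum, so
$\Delta$ equals the slack of the new arcs minus $s$. In particular $\Delta\ge-s$.

The stations in this quadrant are linearly ordered, and the $r$ new arcs move
forward by $r$ stations in total. If they are not all regular, one of them ends at
its own station or at an earlier one. If this arc stays in lane, it points
backwards and has slack at least $2$. Otherwise it has a displacement $y\ge2$
across the lanes and an advance of at most $y$, so its slack is at least
$(\sqrt2-1)y$. This proves Eq.~(\ref{eq:claim}).

Summing over the cycles, we find that a move which creates an irregular arc
lengthens the tour by at least $\sqrt2-1-1/4>0$. Any other move leads to a regular
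tour, which is not shorter than $\sigma$.
\end{proof}

By Eqs.~(\ref{eq:opt}) and (\ref{eq:regular}), we have a $k$-stable tour with ratio
$\Omega(m)$ on $O(km\log m)$ nodes. Given $N\ge2k$, choose
$m=\lfloor cN/(k\log(N/k))\rfloor$ with a small absolute constant $c$. If $m\ge2$,
the instance has at most $N$ nodes, and if $m<2$, there is nothing to prove. This
gives the lower bound in Theorem~\ref{thm:directed} and, for fixed $k$, the lower
bound $\Omega(N/\log N)$ in Theorem~\ref{thm:variants}.

\section{Upper Bounds for Moves without Reversal}\label{sec:upper}
\subsection{The cost of turning}
If two vectors $e$ and $f$ enclose the angle $\theta\in[0,\pi]$, then
\begin{equation}\label{eq:excess}
|e|+|f|-|e+f|=\frac{2|e||f|(1-\cos\theta)}{|e|+|f|+|e+f|}
\ge\frac{2\theta^2}{\pi^2}\,\frac{|e||f|}{|e|+|f|}.
\end{equation}
For two arcs $e=(a,b)$ and $f=(a',b')$, the gain from exchanging their heads is
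\[
G(e,f)=|a-b|+|a'-b'|-|a-b'|-|a'-b|.
\]
This exchange splits a tour in two and is therefore not a move. We first show that
a long path has a gain which is at worst exponentially small in its number of arcs.
Afterwards we turn this gain into a move.

\begin{lemma}\label{lem:turn}
A polygonal path with at most $n$ arcs, with diameter at most $1$, and with length
at least $4$ contains two arcs $e,f$ with $G(e,f)\ge{\rm e}^{-30n}$.
\end{lemma}

\begin{proof}
Suppose that all gains are smaller than $\eta={\rm e}^{-30n}$. Fix $0<t\le1/n$ and
call an arc long if its length is at least $t$. The short arcs have a total length
of at most $1$, and the long arcs of at least $3$. The angles between successive
long arcs sum to more than $\pi/4$. Otherwise the path would advance by at least
$3\cos(\pi/4)-1>1$ in the direction of its first long arc.

Let $e=(a,b)$ and $f=(a',b')$ be successive long arcs, $\theta$ their angle, and
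$\gamma$ the total length of the short arcs between them. Then $|a'-b|\le\gamma$
and $|a-b'|\le|e+f|+\gamma$, where $e$ and $f$ are added as vectors. By
Eq.~(\ref{eq:excess}), $t\theta^2/\pi^2\le\eta+2\gamma$. We take square roots, use
their subadditivity, and sum over the successive pairs. This gives
\begin{equation}\label{eq:scales}
\frac14\le n\sqrt{\eta/t}+\sum_{h:\,|h|<t}\sqrt{2|h|/t},
\end{equation}
where $h$ runs over the arcs of the path. For $t\ge64n^2\eta$, the first term on
the right is at most $1/8$. Integrate Eq.~(\ref{eq:scales}) with respect to $dt/t$
from $64n^2\eta$ to $1/n$. Each arc contributes at most
$\int_{|h|}^\infty\sqrt{2|h|/t}\,dt/t=2\sqrt2$. Hence
$30n-\ln(64n^3)\le16\sqrt2\,n$, which is false for all $n\ge1$.
\end{proof}

In the rest of this section, we scale the instance so that $\Hopt=1$. Its diameter
is then less than $1$.

\subsection{Special case: a single variant}\label{sec:single}
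Fix a reversal-free variant with $k$ cuts. Its new arcs are $(a_i,b_{\tau(i)})$,
where $\tau$ is a permutation without fixed points. Let $\sigma$ be a local optimum
for this variant, and let $N$ be large. Divide $\sigma$ into blocks of
$n=\lfloor(\ln N)/500\rfloor$ successive arcs and a remainder of fewer than $n$
arcs. In every block of length at least $4$, choose arcs $e,f$ by
Lemma~\ref{lem:turn}. Cover the nodes with $O({\rm e}^{60n})$ grid cells of
diameter $\delta={\rm e}^{-30n}/(5k)$, and classify these blocks by the cells of
the four end points of $e$ and $f$. There are $O({\rm e}^{240n})$ classes.

Suppose that a class contains $2k$ blocks. Taking every second one, we get $k$
blocks without common nodes. Cut the arc $f$ in the first of them and the arc $e$
in all others, and apply the variant. If all end points are replaced by the
corresponding points of the first block, each of the $2k$ edge lengths changes by
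at most $2\delta$. After this replacement, the removed arcs are $f$ and $k-1$
copies of $e$. Since $\tau(1)\ne1$, the new arcs are $k-2$ copies of $e$ and the
two arcs obtained by exchanging the heads of $e$ and $f$. The move therefore gains
at least ${\rm e}^{-30n}-4k\delta>0$, a contradiction.

Hence only $O({\rm e}^{240n})$ blocks have length at least $4$, and
\begin{equation}
\HH(\sigma)\le4N/n+O(n\,{\rm e}^{240n})=O(N/\log N).
\end{equation}
This completes the reversal-free case of Theorem~\ref{thm:variants}.

\subsection{General case: an arbitrary number of cuts}
We now prove the upper bound of Theorem~\ref{thm:directed}. For $k=3,4,5$ it
follows from Sec.~\ref{sec:single}, applied to L3O1. So let $k\ge6$ and
$q=\lfloor k/6\rfloor$, and let $\sigma$ be $k$-stable. We may assume that the
instance has more than $k$ nodes, as $\sigma$ is optimal otherwise. Denote by $v^*$
the successor of a node $v$ in a fixed optimal tour, and put
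$W(B)=\sum_{v\in B}|v-v^*|$ for a set $B$ of nodes.

We use the patching of subtours known from Gilmore and Gomory \cite{GG}. Suppose
that at most $2q$ successors are changed in such a way that $\sigma$ falls into at
most $2q$ subtours, all of which lie in $B$ except for one main subtour. Single
nodes count as subtours of length $0$. Take a subtour other than the main one, and
choose a node $v$ in it for which $v^*$ lies outside it. Exchanging the successors
of $v$ and $v^*$ merges two subtours and costs at most $2|v-v^*|$. Repeat this
until one tour remains. No node is chosen as $v$ twice, and at most $6q\le k$
successors have been changed altogether. Since $\sigma$ is $k$-stable, \emph{the
initial change has saved at most $2W(B)$}.

Divide $\sigma$ into at most $M=\lceil N/q\rceil$ pieces of at most $q$ arcs each.
The \emph{chord} of a piece is the arc from its first to its last node. Replace one
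piece by its chord and leave its inner nodes as single nodes. The observation above
shows that the piece is longer than its chord by at most twice the value of $W$ on
its inner nodes. Hence $\HH(\sigma)$ is at most the total length of the chords
plus $2$. This is sufficient if $M$ is bounded, so let $M$ be large.

Group the pieces into at most $\lceil M/n\rceil$ blocks of at most
$n=\lfloor(\ln M)/60\rfloor$ successive pieces. Let $(a,b)$ and $(a',b')$ be two
chords of a block, in this order, and let $B$ be the set of inner nodes of the
block. Give $a$ the successor $b'$, give $a'$ the successor $b$, and leave the inner
nodes of the two pieces as single nodes. All subtours except the one through $a$
lie in $B$. As a piece is at least as long as its chord, we get
\[
G\big((a,b),(a',b')\big)\le2W(B).
\]
By Lemma~\ref{lem:turn}, the chords of a block have a total length below $4$ unless
$2W(B)\ge{\rm e}^{-30n}$. The sets $B$ are disjoint, so there are at most
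$2{\rm e}^{30n}\le2\sqrt M$ exceptional blocks. Thus
\begin{equation}
\HH(\sigma)\le4\lceil M/n\rceil+2n\sqrt M+2=O\left(\frac{M}{\log M}\right)
=O\left(\frac{N}{k\log(N/k)}\right).
\end{equation}
This completes the proof of Theorem~\ref{thm:directed}.

\section{Upper Bound for Moves with Reversal}\label{sec:rev}
Fix a reversing variant with $k$ cuts and a local optimum $\sigma$ for it. The
following lemma adapts the packing argument of \cite{CKT}.

\begin{lemma}\label{lem:strip}
The arcs of $\sigma$ which lie in a given rectangle of length $\ell$ and width
$\eta>0$ and which have length at least $4k\eta$ have a total length of at most
$8k\ell$.
\end{lemma}

\begin{proof}
Let $x$ be the coordinate along the rectangle. Each such arc $e$ projects onto an
interval of length at least $3|e|/4\ge3k\eta$. Suppose that $k$ arcs $(a_i,b_i)$
point towards increasing $x$ and that the middle thirds of their intervals have a
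common point, say $0$. Then $x(a_i)\le-k\eta$ and $x(b_i)\ge k\eta$. The arcs are
pairwise non-adjacent, so the variant can be applied. A new edge $uv$ has length at
most $|x(u)|+|x(v)|+\eta$. For a new edge $a_ia_j$, this bound can be lowered by
$2k\eta$. The move thus gains at least $2k\eta-k\eta>0$, a contradiction.

The same holds for the opposite direction. The middle thirds therefore cover no
point more than $2k$ times, and the intervals have a total length of at most
$6k\ell$.
\end{proof}

Let $Q$ be a dyadic square with side $\ell$, and let $3Q$ be the concentric square
with side $3\ell$. For $M\ge2$, let $L(Q)$ be the total length of the arcs of
$\sigma$ which start in $Q$ and have a length in $(\ell/M,\ell]$. These arcs lie in
$3Q$. Put $\eta=\ell/(4kM)$ and divide $3Q$ into $O(M^2)$ cells of diameter at most
$\eta/2$. The arcs between two given cells lie in a strip of width $\eta$, so
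Lemma~\ref{lem:strip} gives
\begin{equation}\label{eq:crude}
L(Q)=O(M^4\ell).
\end{equation}

Scale the instance so that the optimal tour $\Gamma$ has length $1$. Let
$\beta(Q)\,\ell$ be the width of the narrowest strip containing $\Gamma\cap3Q$. If
$\beta(Q)\le1/(4kM)$, then Lemma~\ref{lem:strip} gives $L(Q)=O(\ell)$. Together
with Eq.~(\ref{eq:crude}), we have in all cases
\begin{equation}\label{eq:beta}
L(Q)=O\big(\ell+M^6\beta(Q)^2\ell\big).
\end{equation}
A theorem of Jones \cite{Jones} states that for every rectifiable curve in the
plane, the sum of $\beta(Q)^2\times\mbox{side}(Q)$ over all dyadic squares is at
most an absolute constant times the length of the curve.

Let $M$ be a power of $2$ of order $(\log N)^{1/7}$. The arcs of length at most
$1/N$ contribute at most $1$. All others are covered by $O(\log N/\log M)$ scales
$\ell=1,M^{-1},M^{-2},\dots$, and at each scale $O(1/\ell)$ squares meet $\Gamma$.
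Summing Eq.~(\ref{eq:beta}) over these squares, we obtain
\begin{equation}
\HH(\sigma)=O\left(\frac{\log N}{\log M}+M^6\right)
=O\left(\frac{\log N}{\log\log N}\right).
\end{equation}
This completes the proof of Theorem~\ref{thm:variants}.

\section{Quality of the Local Optima for Random Instances}\label{sec:random}
We now prove Theorem~\ref{thm:random}. We take the shortest curve through the nodes
with a prescribed number of laps and show that it never runs far without visiting a
node. This will make it a $k$-stable tour.

\subsection{The curve}
We may assume $w\le w_0$ for a small constant $w_0=w_0(k)$, since an optimal tour
proves the theorem for $w>w_0$ if $c\le w_0^{1/4}$. Throughout, $N$ is large. Put
\begin{equation}
\alpha=\frac{2\pi}{\lceil40\pi k/\sqrt w\,\rceil},\qquad
M=\left\lfloor\frac{N^{1/2}w^{1/4}}{7\sqrt k}\right\rfloor,\qquad
m=\left\lfloor\frac MK\right\rfloor,\qquad p=\frac{w^2N}{M^3},
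\end{equation}
where $K$ now denotes a large absolute constant, to be chosen below. Then
$\sqrt w/(21k)\le\alpha\le\sqrt w/(20k)$, and both $M$ and $N\alpha/M$ are
$\Omega(N^{1/4})$. We choose $w_0$ last, so small that $m\ge\sqrt{Nw}$ and
$w\le\alpha/16$.

Let $D$ be the larger annulus $1-w\le|z|\le1+w$, divided into sectors of angle
$\alpha$. A segment of length at most $\sqrt w$ between two nodes lies in $D$,
because its points satisfy $|z|^2\ge1-w/4$. A closed curve in $D$ of length at most
$2\sqrt w$ has winding number $0$ about the origin.

Let $\Gamma$ be a shortest closed curve in $D$ which passes through all nodes and
has winding number $m$. It exists by compactness. Mark one visit to each node. The
marks divide $\Gamma$ into $N$ \emph{legs}. Each leg is shortest among the curves
in $D$ with the same ends and the same change of the polar angle. It thus consists
of at most two segments and one circular arc, and it is a single segment if its
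length is at most $\sqrt w$. We will prove that with probability tending to one,
\begin{equation}\label{eq:legs}
\mbox{every leg has length at most }\sqrt w/k.
\end{equation}

This implies the theorem. Indeed, $\Gamma$ is then a tour. The new arcs of an
improving directed $k$-move would have a total length below $\sqrt w$. They would
lie in $D$, and the polygon of each cycle would have winding number $0$. The new
tour would have winding number $m$, contrary to the choice of $\Gamma$. So $\Gamma$
is $k$-stable, and its length is at least $2\pi(1-w)m=\Omega(w^{-1/4}\sqrt{Nw})$.
On the other hand, $\Hopt=O(\sqrt{Nw})$ by the strip method \cite{Few}: divide the
annulus into $\lceil\sqrt{Nw}\,\rceil$ rings of equal width and visit the nodes of
each ring in angular order.

\subsection{Three properties of the instance}
In each sector, divide the annulus $1\le|z|\le1+w$ into $M$ rows of width $w/M$ and
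$J=\lceil N\alpha/M\rceil$ columns of angle $s=\alpha/J$. Then $M/(2N)\le s\le M/N$.
A sector has at most $2N\alpha$ cells, and a given node falls into a given cell
with probability at most $1/N$. Let $n_Q$ be the number of nodes in the cell $Q$.

\begin{lemma}\label{lem:counts}
With probability tending to one, every sector contains between $N\alpha/10$ and
$N\alpha/3$ nodes, and its cells satisfy $\sum_Qn_Q\ln n_Q\le4N\alpha$.
\end{lemma}

\begin{proof}
There are $O(\sqrt N)$ sectors, and $N\alpha=\Omega(\sqrt N)$. The first statement
follows from the Chernoff bound. For one sector, there are at most $2^{3N\alpha}$
vectors $(n_Q)$ with sum at most $N\alpha/3$. Each has probability at most
$\prod_Q1/n_Q!\le\exp(N\alpha/3-\sum_Qn_Q\ln n_Q)$. Those which violate the second
statement have a total probability of at most ${\rm e}^{-N\alpha}$.
\end{proof}

\begin{lemma}\label{lem:density}
If the conclusion of Lemma~\ref{lem:counts} holds, the part of $\Gamma$ in any
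sector has length at most $C_0m\alpha$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Consider a sector for which this length has its largest value $\mu$. By averaging
over the polar angle, the two neighboring sectors contain radial cross-sections $I$
and $I'$ of $D$ which avoid the nodes and which $\Gamma$ crosses transversally, at
most $2\mu/\alpha$ times each. The signed number of crossings is $m$ for both.
Delete all parts of $\Gamma$ between $I$ and $I'$. This saves a length of at least
$\mu$.

Insert $m$ anticlockwise circular arcs across the emptied region. On each of $I$
and $I'$, there are now as many arriving as departing loose ends. Join them in
pairs by at most $4\mu/\alpha$ radial segments, each of length at most $2w$.
Finally add a closed curve inside the region which contains $I$, $I'$, and the at
most $N\alpha$ nodes between them. By the strip method, it can be given the length
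$O(\alpha\sqrt{Nw})=O(m\alpha)$.

These curves form a connected directed graph with equal in- and out-degrees. An
Euler circuit of it visits all nodes. It has winding number $m$, as one sees on a
cross-section between $I$ and $I'$. The minimality of $\Gamma$ gives
$\mu\le O(m\alpha)+8w\mu/\alpha\le O(m\alpha)+\mu/2$.
\end{proof}

The third property says that a path with short steps through random nodes cannot be
too straight. Put $\ell=60C_0m/N$ and $j=\lceil4\ln N\rceil+1$. Note that
$j\ell<\alpha/2$. A \emph{run} is a sequence $v_0,\dots,v_j$ of distinct nodes with
$\sum_i|v_i-v_{i-1}|\le j\ell$. The \emph{excess} at an inner node $v_i$ is
\[
x(v_i)=|v_i-v_{i-1}|+|v_{i+1}-v_i|-|v_{i+1}-v_{i-1}|.
\]

\begin{lemma}\label{lem:runs}
If the absolute constant $K$ is large enough, then with probability tending to one,
every run satisfies $\sum_{i=1}^{j-1}\ln(1+x(v_i)/p)\ge(j-1)\ln K$.
\end{lemma}

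\begin{proof}
Let $Z$ be the sum of $\prod_{i=1}^{j-1}(1+x(v_i)/p)^{-1}$ over all runs. We
describe a run by $v_0$, the direction of its first step, its step lengths
$b_1,\dots,b_j$, and its turning angles $\theta_1,\dots,\theta_{j-1}$. By
Eq.~(\ref{eq:excess}), $x(v_i)\ge\theta_i^2/(5/b_i+5/b_{i+1})$, so that
\[
\int_{-\pi}^{\pi}\frac{d\theta_i}{1+x(v_i)/p}
\le8\sqrt p\,\big(b_i^{-1/2}+b_{i+1}^{-1/2}\big).
\]
The density of a node is at most $1/w$, and the indicator of $\sum_ib_i\le j\ell$
is at most $\exp(j-\sum_ib_i/\ell)$. Hence
\[
{\mathbb E}Z\le2\pi N\left(\frac{{\rm e}N}{w}\right)^{j}
\int_{(0,\infty)^j}\prod_{i=1}^{j-1}8\sqrt p\,\big(b_i^{-1/2}+b_{i+1}^{-1/2}\big)
\prod_{i=1}^{j}b_i\,{\rm e}^{-b_i/\ell}\,db_i.
\]
Expand the first product into $2^{j-1}$ terms. In each term, every $b_i$ has the
total exponent $0$, $1/2$, or $1$, and $\int_0^\infty y^a{\rm e}^{-y}dy\le1$ for
these exponents $a$. Therefore
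\[
{\mathbb E}Z\le\frac{2\pi{\rm e}N^2\ell^2}{w}
\left(\frac{16{\rm e}N\ell^{3/2}\sqrt p}{w}\right)^{j-1}
\le2\pi{\rm e}N^3\Big(16{\rm e}\,(60C_0/K)^{3/2}\Big)^{j-1}.
\]
For large $K$, the last bracket is at most $1/({\rm e}K)$. By Markov's inequality,
the probability of $Z\ge K^{-(j-1)}$ is then at most $2\pi{\rm e}/N$.
\end{proof}

We fix $K$ so that Lemma~\ref{lem:runs} applies and $\ln K\ge1080$.

\subsection{Exclusion of long legs}
Assume the conclusions of Lemmas~\ref{lem:counts}--\ref{lem:runs}, and suppose that
a leg is longer than $\sqrt w/k\ge20\alpha$. We will shorten $\Gamma$ by letting
this leg take over nodes from the other laps.

If the polar angle changes by $\varphi$ along the leg, its length is at most
$(1+w)|\varphi|+w$ by minimality. So $|\varphi|\ge6\alpha$. The leg thus contains a
part $\gamma$ along which the angle changes by $\pm5\alpha$ and which joins the two
outer boundaries of five successive sectors $S_1,\dots,S_5$. The length of $\gamma$
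is at least $5(1-w)\alpha$.

From the marked visit to each node in $S_3$, follow $\Gamma$ for $j$ legs, but stop
after a length of $\alpha/2$. These paths stay in $S_2\cup S_3\cup S_4$, and each
leg is used by at most $j$ of them. By Lemma~\ref{lem:density}, their total length
is at most $3jC_0m\alpha$. There are at least $N\alpha/10$ of them, so at least
$N\alpha/20$ have length at most $j\ell$. As $j\ell<\alpha/2$, these have not been
stopped early. They consist of straight legs and are runs.

Let $V$ be the set of their inner nodes. The excess $x(v)$ of $v\in V$ depends only
on the two neighbors of $v$ along $\Gamma$. Each node is an inner node of at most
$j-1$ of these runs, so Lemma~\ref{lem:runs} gives
\[
\sum_{v\in V}\ln(1+x(v)/p)\ge\frac{N\alpha}{20}\ln K\ge54N\alpha.
\]
In every cell which meets $V$, select a node of $V$ with the largest excess. For
$n\ge1$ and $y\ge0$ we have $n\ln(1+y)\le n\ln n+y$. Applying this to each of these
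cells and using Lemma~\ref{lem:counts} for $S_2$, $S_3$, and $S_4$, we find that
the excesses of the selected nodes sum to at least $(54-12)pN\alpha=42pN\alpha$.

Color all nodes with three colors so that neighbors along $\Gamma$ get different
colors. Classify the selected nodes by their color, their row, and the parity of
their column, the columns being numbered consecutively through $S_2$, $S_3$, and
$S_4$. One of these $6M$ classes, say $U$, satisfies
\begin{equation}\label{eq:U}
\sum_{v\in U}x(v)\ge\frac{7pN\alpha}{M},\qquad|U|\le3J\le\frac{6N\alpha}{M}.
\end{equation}

Replace the two legs at each $v\in U$ by a single segment. This saves $x(v)$. The
legs concerned are distinct and shorter than $\alpha/2$, so the long leg is not
among them. Then replace $\gamma$ by a curve with the same ends which visits $U$ in
angular order and is piecewise linear in polar coordinates. A piece with the angle
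$\varphi>0$ and the radial displacement $y$ has length at most
$(1+w)\varphi+y^2/(2\varphi)$. For the first and the last piece, $\varphi\ge\alpha$
and $|y|\le2w$. For the others, $\varphi\ge s$ and $|y|\le w/M$, so that
$y^2/(2\varphi)\le p$. The replacement of $\gamma$ therefore costs at most
$10w\alpha+4w^2/\alpha+|U|p$.

The new closed curve lies in $D$, visits all nodes, and has winding number $m$. We
have $pN/M=w^2N^2/M^4\ge2401k^2w$ and $4w/\alpha^2\le1764k^2$. By Eq.~(\ref{eq:U}),
the new curve is shorter than $\Gamma$ by at least
\[
\frac{pN\alpha}{M}-10w\alpha-\frac{4w^2}{\alpha}
\ge w\alpha\,(2401k^2-10-1764k^2)>0.
\]
This contradiction proves Eq.~(\ref{eq:legs}) and hence Theorem~\ref{thm:random}.

For comparison, consider a local optimum of any fixed reversing variant on the same
instance. Its arcs shorter than $\sqrt{w/N}$ have a total length of at most
$\sqrt{Nw}$. The annulus meets $O(1/\ell+w/\ell^2)$ dyadic squares of side
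$\ell\le4$. Summing Eq.~(\ref{eq:crude}) with $M=2$ over these squares and over the
remaining scales, we see that the tour has length $O(\sqrt{Nw}+\log N)$. The factor
$w^{-1/4}$ does not occur.

\section{Summary}
We have determined the order of the approximation ratio in the Euclidean plane for
every fixed set of variants of the Lin-$k$-Opts. A single reversing variant gives
the same order $\log N/\log\log N$ as all moves with at most $k$ cuts together.
Without reversal the order is $N/\log N$, which improves on an arbitrary tour only
by a logarithmic factor. Larger directed moves help slowly: the ratio is of order
$N/(k\log(N/k))$, so that about $N/\log N$ cuts are needed to match the guarantee
of the Lin-2-Opt. For fixed $k$, directed moves also have local optima with a ratio
of order at least $w^{-1/4}$ for random nodes in an annulus of width $w\ge1/N$.

All these statements concern the worst local optimum. They do not determine which
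local optimum the Greedy Algorithm of \cite{SDBS} reaches from a random starting
tour. We also leave open whether directed moves of fixed size have an unbounded
ratio for uniformly random nodes in a square, as the proof of
Theorem~\ref{thm:random} uses the thinness of the annulus.

\end{document}
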